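# A SHORT PROOF OF STUTE'S THEOREM ON THE OSCILLATION OF THE EMPIRICAL PROCESS

Claude

*Autonomous unpublished manuscript*

> We give a short proof of Stute's exact almost sure rate for the increments of the uniform empirical process over intervals of length of order $a_n$, where $\ln a_n^{-1}=o(na_n)$ and $\ln a_n^{-1}/\ln\ln n\to\infty$. The upper bound comes from three applications of Doob's inequality, and the lower bound from a direct estimate of cell counts. Neither $a_n$ nor $na_n$ has to be monotone.

*Key words and phrases*: Empirical process, oscillation modulus, law of the logarithm, Doob's inequality.

## 0. Introduction and Main Results

Let $\xi_1,\xi_2,\dots$ be independent and uniformly distributed on $(0,1]$, and let $F_n$ be the empirical distribution function of the first $n$ of them. The uniform empirical process and its oscillation modulus are

$$\alpha_n(t)=n^{1/2}(F_n(t)-t),\quad 0\le t\le 1,\qquad\qquad \omega_n(a)=\sup_{|t-u|\le a}|\alpha_n(t)-\alpha_n(u)|.$$

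A sample from any continuous distribution reduces to this case by the quantile transformation. Stute (1982) found the exact almost sure size of $\omega_n(a_n)$, and of the standardized increments on the same scale, for sequences $(a_n)$ in $(0,1)$ such that

$$\text{(i)}\ \ a_n\downarrow0,\ \ na_n\uparrow\infty,\qquad \text{(ii)}\ \ \ln a_n^{-1}=o(na_n),\qquad \text{(iii)}\ \ \ln a_n^{-1}/\ln\ln n\to\infty .$$

The proofs known to us fall into two groups.

I. *Direct estimates.* Stute's argument has four stages:

- (a) a maximal inequality for intervals with one endpoint fixed;
- (b) a discretization which frees that endpoint, at the cost of a remainder term that needs its own estimate;
- (c) an argument of Ottaviani type for a block of sample sizes, which needs the modulus of the added observations and uses (i);
- (d) for the lower bound, a Poisson representation and a comparison of Poisson with normal tails.

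The simplest treatment we know is that of Mason, Shorack and Wellner (1983), presented in Chapter 14 of Shorack and Wellner (1986). It keeps this general plan and obtains (a) from the martingale $\alpha_n(t)/(1-t)$. Einmahl (1987) and Einmahl and Ruymgaart (1987) treat several dimensions. They use an inequality, for fixed $n$ and derived by Poissonization, for the supremum over all subrectangles of a rectangle.

II. *Functional limit laws.* The result can also be read off from the functional law of Deheuvels and Mason (1992), which rests on strong approximation. Mason (2004) generalized that law by means of Talagrand's inequality and functional large deviations, and Varron (2008) made it uniform in the bandwidth. These theorems say much more, and their proofs are much longer.

Our proof is of the first kind. It replaces (a), (b) and (c) by a single step performed three times. Take a short interval $W$. Moving its left endpoint inwards, moving its right endpoint inwards and lowering the sample size each act on the centered count in $W$ as a conditional expectation, up to a correction that can be absorbed. By Doob's inequality, maximizing over each of them costs a factor 4 in an exponential moment. Thus *one binomial variable controls all subintervals of $W$ at all smaller sample sizes*, with the sharp constant in the exponent. A union bound then finishes the upper half. There is no remainder process to estimate and no separate blocking inequality to prove. In place of (d) we work with the multinomial cell counts themselves, so no Poisson or Gaussian variable appears.

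We obtain Stute's two main theorems, without assuming (i). Note that (iii) already forces $a_n\to0$.

**THEOREM 0.1.** *Suppose that $a_n\in(0,1)$ satisfies* (ii) *and* (iii). *Fix $0<\underline c\le\bar c<\infty$ and an interval $J\subset[0,1]$ of positive length. Then*

$$\lim_{n\to\infty}\ \sup_{\underline ca_n\le t-u\le\bar ca_n;\ t,u\in J}\ \frac{|\alpha_n(t)-\alpha_n(u)|}{\sqrt{2(t-u)\ln a_n^{-1}}}=1\qquad\mathbb P\text{-a.s.}$$

The case $J=[0,1]$ gives Stute's Theorem 0.1, and general $J$ gives his Theorem 2.10. The companion result admits arbitrarily short intervals.

**THEOREM 0.2.** *If $a_n\in(0,1)$ satisfies* (ii) *and* (iii), *then*

$$\lim_{n\to\infty}\frac{\omega_n(a_n)}{\sqrt{2a_n\ln a_n^{-1}}}=1\qquad\mathbb P\text{-a.s.}$$

The individual tools are classical, and the contribution lies in how they are combined. Applying Doob's inequality one parameter at a time goes back to Wichura (1969) and Cairoli (1970). The identity (2.1) below is the one behind the martingale $\alpha_n(t)/(1-t)$. Einmahl's inequality is the closest predecessor of our Lemma 2.1; see also Reeve (2024) for a short martingale proof of a local inequality with $n$ and one endpoint fixed. Summable weights on geometric blocks of sample sizes appear in Darling and Robbins (1967), and a geometric grid in both sample size and bandwidth is used by Varron (2008). Our lower bound combines the usual change of measure from large deviation theory with an inequality of Mallows (1968). We prove both.

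Section 1 contains two standard facts, and Section 2 proves the theorems. The only probabilistic results used without proof are the inequalities of Markov, Chebyshev, Jensen and Doob and the first Borel–Cantelli lemma.

## 1. Two Preliminary Lemmas

Doob's inequality states that $\mathbb E\max_{i\le r}M_i^2\le4\,\mathbb EM_r^2$ for a square integrable martingale $M_1,\dots,M_r$. We use it in the following form.

**LEMMA 1.1.** *Let $X,Y$ be bounded random variables and $\mathscr F_1\subset\dots\subset\mathscr F_r$ be $\sigma$-fields. If $Y\le\max_i\mathbb E(X\mid\mathscr F_i)$ a.s., then*

$$\mathbb Ee^{\lambda Y}\le4\,\mathbb Ee^{\lambda X}\qquad\text{for all }\lambda>0.$$

PROOF. Apply Doob's inequality to $M_i=\mathbb E(e^{\lambda X/2}\mid\mathscr F_i)$. By Jensen's inequality, $e^{\lambda Y}\le\max_iM_i^2$ and $\mathbb EM_r^2\le\mathbb Ee^{\lambda X}$. □

The second lemma bounds a binomial tail from below.

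**LEMMA 1.2.** *Let $h=h_n\in(0,1)$ and $s=s_n>0$ satisfy $h\to0$, $s\to\infty$ and $s^2=o(nh)$. Let $P$ be the binomial law with parameters $n,h$, and let $A=\{k:k>nh+s\sqrt{nh}\}$. Then*

$$P(A)\ge\exp[-(1+o(1))s^2/2].$$

PROOF. Put $p=h+(s+\sqrt s)\sqrt{h/n}$, so that $p\sim h$. For large $n$ let $Q$ be the binomial law with parameters $n,p$. Its mean exceeds the threshold defining $A$ by $\sqrt{snh}$, so Chebyshev's inequality gives $Q(A^c)\le p/(sh)\to0$. Next,

$$D:=\sum_kQ(k)\ln\frac{Q(k)}{P(k)}=ng(p),\qquad\text{where}\quad g(y)=y\ln\frac yh+(1-y)\ln\frac{1-y}{1-h}.$$

Here $g(h)=g'(h)=0$, and $g''(y)=1/[y(1-y)]\sim1/h$ uniformly on $[h,p]$. Hence $D\sim n(p-h)^2/(2h)\sim s^2/2$. Jensen's inequality, applied on $A$ and on $A^c$, yields

$$D\ge Q(A)\ln\frac{Q(A)}{P(A)}+Q(A^c)\ln\frac{Q(A^c)}{P(A^c)}\ge Q(A)\ln\frac1{P(A)}-\ln2 .$$

Since $Q(A)\to1$ and $s\to\infty$, the lemma follows. □

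## 2. The Exact Rate of Oscillation

Write $|B|$ for the Lebesgue measure of $B\subset(0,1]$, and let

$$S_n(B)=\sum_{i=1}^n\big(1_B(\xi_i)-|B|\big)$$

be the centered count in $B$. In particular, $S_n(u,t]=\sqrt n\,(\alpha_n(t)-\alpha_n(u))$. The main step is the following inequality.

**LEMMA 2.1.** *Let $W=(v,w]\subset(0,1]$ with $0<|W|\le\ell<1$. Then for all $N\ge1$ and $x>0$,*

$$\mathbb P\Big((1-\ell)^2\max_{n\le N}\ \sup_{v\le u\le t\le w}|S_n(u,t]|>\sqrt{2N\ell x}+x\Big)\le128\,e^{-x}.$$

PROOF. We may take $N$ to be an integer. It is enough to let $u,t$ range over a finite set $T\subset[v,w]$ containing $v$ and $w$. Indeed, we can then let $T$ increase to a dense set and use right continuity. Put

$$X_0=|S_N(W)|,\qquad X_1=\max_u|S_N(u,w]|,$$

$$X_2=\max_{u\le t}|S_N(u,t]|,\qquad X_3=\max_{n\le N}\max_{u\le t}|S_n(u,t]|.$$

We bound each of $X_1,X_2,X_3$ by conditional expectations of its predecessor.

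For an interval $H\subset W$, let $\mathscr F_H$ be generated by $\xi_i1_H(\xi_i)$, $i\le N$. This $\sigma$-field records which observations lie in $H$ and where, and it increases with $H$. Given $\mathscr F_H$, the remaining $N(1-|H|)-S_N(H)$ observations are uniform on the complement of $H$. So for every interval $B\subset W$,

$$\mathbb E(S_N(B)\mid\mathscr F_H)=S_N(B\cap H)-\frac{|B\setminus H|}{1-|H|}\,S_N(H).\tag{2.1}$$

Since $|B\setminus H|\le\ell-|H|\le\ell(1-|H|)$, it follows that

$$|S_N(B\cap H)|\le\mathbb E\big(|S_N(B)|\ \big|\ \mathscr F_H\big)+\ell\,|S_N(H)|.\tag{2.2}$$

*The left endpoint.* Take $B=W$ and $H=(u,w]$ in (2.2), and maximize over $u$:

$$(1-\ell)X_1\le\max_u\mathbb E(X_0\mid\mathscr F_{(u,w]}).$$

*The right endpoint.* Take $B=(u,w]$ and $H=(v,t]$ with $u\le t$. Then $B\cap H=(u,t]$, $|S_N(B)|\le X_1$ and $|S_N(H)|\le X_2$. Maximizing over $u$ and $t$ gives

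$$(1-\ell)X_2\le\max_t\mathbb E(X_1\mid\mathscr F_{(v,t]}).$$

*The sample size.* Since $S_n(u,t]=\mathbb E(S_N(u,t]\mid\xi_1,\dots,\xi_n)$,

$$X_3\le\max_{n\le N}\mathbb E(X_2\mid\xi_1,\dots,\xi_n).$$

In each of these three bounds the $\sigma$-fields are nested. Three applications of Lemma 1.1 therefore give

$$\mathbb Ee^{\lambda(1-\ell)^2X_3}\le4\,\mathbb Ee^{\lambda(1-\ell)^2X_2}\le16\,\mathbb Ee^{\lambda(1-\ell)X_1}\le64\,\mathbb Ee^{\lambda X_0}.$$

What remains is the usual proof of Bernstein's inequality. As $S_N(W)$ is a centered binomial variable, for $0<\lambda<1$ we have

$$\mathbb Ee^{\pm\lambda S_N(W)}\le\exp\big[N|W|(e^{\pm\lambda}-1\mp\lambda)\big]\le\exp\frac{N\ell\lambda^2}{2(1-\lambda)}.$$

Hence, by Markov's inequality,

$$\mathbb P\big((1-\ell)^2X_3>z\big)\le128\exp\Big[\frac{N\ell\lambda^2}{2(1-\lambda)}-\lambda z\Big].$$

For $z=\sqrt{2N\ell x}+x$ and $1/\lambda=1+\sqrt{N\ell/(2x)}$ the exponent equals $-x$. □

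The upper halves of both theorems now follow from a single union bound.

**LEMMA 2.2.** *Assume* (ii) *and* (iii), *and let $0<\underline c\le\bar c<\infty$. Then*

$$\limsup_{n\to\infty}\ \sup_{\underline ca_n\le a\le\bar ca_n}\frac{\omega_n(a)}{\sqrt{2a\ln a_n^{-1}}}\le1\qquad\mathbb P\text{-a.s.}$$

PROOF. Fix $q>1$. For an integer $j\ge1$ consider the intervals $W=(v,v+q^{-j}]\cap(0,1]$, where $v$ runs through the multiples of $q^{-j}-q^{-j-1}$ in $[0,1)$. There are at most $Cq^j$ of them, with $C$ depending only on $q$. Every $(u,t]\subset(0,1]$ of length at most $q^{-j-1}$ lies in one of them.

For an integer $k\ge1$, apply Lemma 2.1 to each such $W$ with

$$\ell=q^{-j},\qquad N=q^k,\qquad x=x_{jk}:=\ln(q^jj^2k^2).$$

This shows that the inequality

$$(1-q^{-j})^2\max_{n\le q^k}\sqrt n\,\omega_n(q^{-j-1})\le\sqrt{2q^{k-j}x_{jk}}+x_{jk}\tag{2.3}$$

fails with probability at most $128\,Cj^{-2}k^{-2}$. By the Borel–Cantelli lemma, almost surely (2.3) holds for all but finitely many pairs $(j,k)$.

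Given a large $n$ and $a\in[\underline ca_n,\bar ca_n]$, choose $j,k$ with

$$q^{-j-2}<a\le q^{-j-1},\qquad q^{k-1}<n\le q^k.$$

Then $q^{k-j}\le q^3na$. As $n\to\infty$ we have, uniformly in $a$,

$$j\ln q=\ln a_n^{-1}+O(1),\qquad\ln k=\ln\ln n+O(1).$$

Thus $j,k\to\infty$, and $x_{jk}\sim\ln a_n^{-1}$ by (iii). By (ii), then, $x_{jk}=o\big(\sqrt{na\ln a_n^{-1}}\big)$. Since $\omega_n(a)\le\omega_n(q^{-j-1})$, (2.3) gives almost surely, uniformly in $a$,

$$\omega_n(a)\le\big(q^{3/2}+o(1)\big)\sqrt{2a\ln a_n^{-1}}.$$

Let $q\downarrow1$ along a sequence. □

The events (2.3) do not involve the sequence $(a_n)$, which is why (i) is not needed. For the lower halves we follow Stute in looking only at disjoint intervals. He already noted that this part needs no monotonicity.

**LEMMA 2.3.** *Assume* (ii) *and* (iii). *For every $c>0$ and every interval $J\subset[0,1]$ of positive length,*

$$\liminf_{n\to\infty}\ \sup_{t-u=ca_n;\ t,u\in J}\frac{\alpha_n(t)-\alpha_n(u)}{\sqrt{2ca_n\ln a_n^{-1}}}\ge1\qquad\mathbb P\text{-a.s.}$$

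PROOF. Fix $0<\theta<1$ and put

$$h=ca_n,\qquad s=\theta\sqrt{2\ln a_n^{-1}},\qquad b=nh+s\sqrt{nh}.$$

For large $n$ choose $m\sim|J|/h$ disjoint intervals $I_1,\dots,I_m$ of the form $(u,u+h]$ with endpoints in $J$. Let $\nu_i$ count the points among $\xi_1,\dots,\xi_n$ that lie in $I_i$. By (ii) and $a_n\to0$, Lemma 1.2 applies and gives

$$\pi_n:=\mathbb P(\nu_i>b)\ge a_n^{\theta^2+o(1)}.$$

Let $A_i=\{\nu_1\le b,\dots,\nu_i\le b\}$. Given $\nu_{i+1}=r$, the counts $\nu_1,\dots,\nu_i$ are distributed as those of $n-r$ independent points uniform on the complement of $I_{i+1}$. Removing a point cannot raise a count, so $\mathbb P(A_i\mid\nu_{i+1}=r)$ is nondecreasing in $r$. Therefore $\mathbb P(A_i\mid\nu_{i+1}\le b)\le\mathbb P(A_i)$, that is, $\mathbb P(A_{i+1})\le(1-\pi_n)\mathbb P(A_i)$. Induction gives Mallows' inequality

$$\mathbb P\big(\max_{i\le m}\nu_i\le b\big)\le(1-\pi_n)^m\le e^{-m\pi_n}.\tag{2.4}$$

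Now $\ln(m\pi_n)\ge(1-\theta^2+o(1))\ln a_n^{-1}$. By (iii), $m\pi_n\ge2\ln n$ for large $n$, so the probabilities in (2.4) are summable in $n$. Hence almost surely, for all large $n$, some $I_i$ has $\nu_i>b$. The increment of $\alpha_n$ over this interval exceeds $s\sqrt h=\theta\sqrt{2ca_n\ln a_n^{-1}}$. Let $\theta\uparrow1$ along a sequence. □

PROOF OF THEOREMS 0.1 AND 0.2. Since $|\alpha_n(t)-\alpha_n(u)|\le\omega_n(t-u)$, Lemma 2.2 gives the upper bound in Theorem 0.1. Lemma 2.3 with $c=\underline c$ gives the lower bound. Theorem 0.2 follows from the same two lemmas with $\underline c=\bar c=c=1$. □
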